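\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\M}{\tilde{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Counting frequent change-points with Wild Binary Segmentation 2: upper and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wild Binary Segmentation 2 with steepest-drop model selection (WBS2.SDLL) was designed for frequent change-points, but its consistency theorem covers only boundedly many. We analyse it for any number $N$ of change-points, with minimum spacing $\delta$ and minimum standardised jump $\kappa$. The $T$ observations have i.i.d.\ Gaussian noise, and the thresholds are large constant multiples of $\log^{1/2}T$. If $N$ is of order $T/\delta$ and $\delta\kappa^2/\log T\to\infty$, then the proportions of spurious and missed change-points vanish, even with one random interval per recursion step. If the number of intervals per step is fixed, $\kappa\le1$ and $\delta\kappa^2\ge\log^5T$, then the worst-case value of $\E|\hat N-N|$ has exact order $T/(\delta\log^{1/4}T)$ whenever this quantity is bounded away from zero. Under the same conditions, $\hat N$ is uniformly consistent if and only if this quantity tends to zero. We also show that the sorted solution path can hide a strong change-point below the threshold. When the number of intervals diverges subpolynomially, the boundary for avoiding this is $\delta\kappa=T^{1/2+o(1)}$.
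\end{abstract}

\section{Introduction}

A basic problem in a posteriori change-point analysis is to recover the change-points of a piecewise-constant signal $f$ from
\begin{equation}\label{eq:model}
X_t=f_t+\eps_t,\qquad t=1,\ldots,T,
\end{equation}
where the $\eps_t$ are independent $N(0,\sigma^2)$. We choose units in which $\sigma=1$. The signal changes between times $\eta_i$ and $\eta_i+1$, by an amount $\kappa_i=|f_{\eta_i+1}-f_{\eta_i}|$, where $0=\eta_0<\eta_1<\cdots<\eta_N<\eta_{N+1}=T$. For a positive integer $\delta$, let $\F(\delta,\kappa)$ be the class of signals with all $\eta_{i+1}-\eta_i\ge\delta$ and all $\kappa_i\ge\kappa$. Both parameters may depend on $T$, and no upper bound is placed on $|f_t|$. The difficulty of the problem is measured by
\[
\rho=\frac{\log T}{\delta\kappa^2}.
\]

\citet{f20} proposed WBS2.SDLL for signals in which $N$ may be comparable with $T/\delta$. The WBS2 algorithm splits the data recursively down to single observations, using $\M$ fresh random intervals at each step. The ``Steepest Drop to Low Levels'' (SDLL) rule then chooses how many splits to keep. In the simulations of that paper, with $\M=100$, the method estimates $N=199$ with a mean absolute error below four. Its Theorem 3.2, however, assumes that $\delta$ is proportional to $T$, so that $N$ is bounded.

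The discussants raised this gap \citep{b20,ck20}, and the rejoinder \citep{f20r} replies that a range of $o(T)$ spacings is permitted. The later analysis of WBS2 by \citet{cf24} again assumes linear spacing. The guarantees of \citet{ck22} for candidates of this type deteriorate as $\delta/T\to0$. \citet{klbm20} point out that the greedy selection used in WBS \citep{f14} and WBS2 does not give optimal detection. We know of no result that describes the errors of WBS2.SDLL in the frequent regime for which it was designed.

Other methods are better understood. Several recover every change-point once $\rho$ is small \citep{bcf19,wyr20,klbm20,vflr23}, and others control the proportion of false discoveries by construction \citep{lms16,dw26}. Our lower bounds are therefore limits of WBS2.SDLL, and not of the estimation problem.

This article determines how far the guarantees for WBS2.SDLL can be extended, with the algorithm unchanged and with thresholds that are large multiples of $\log^{1/2}T$. There are three findings.

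\begin{enumerate}
\item \emph{Frequent change-points are recovered in proportion.} Suppose that $N\asymp T/\delta$ and $\rho$ is below a small constant. If either $\M\to\infty$ or $\rho\to0$, then $\hat N/N\to1$ in probability, and all but a vanishing fraction of the change-points are located to within $8\kappa_i^{-2}\log T$.

\item \emph{The exact rate involves the fourth root of $\log T$.} Suppose that $\M$ is fixed, $\kappa\le1$ and $\delta\kappa^2\ge\log^5T$. Then $\hat N=N$ with probability tending to one, uniformly over $\F(\delta,\kappa)$, if and only if $T/\delta=o(\log^{1/4}T)$. Beyond that range the worst-case value of $\E|\hat N-N|$ has order $T/(\delta\log^{1/4}T)$. Thus the linear spacing assumption can be weakened only by a fractional power of a logarithm.

\item \emph{A complete path can hide a change-point.} If $\rho$ is small and $\delta\kappa\le(T\log T/\M)^{1/2}$, there are signals on which, with probability bounded away from zero, a fixed fraction of the change-points have no estimate nearby. The exponent $1/2$ is sharp when $\M\to\infty$ and $\M=T^{o(1)}$.
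\end{enumerate}

Our starting point is the convexity of the CUSUM curve between change-points, used by \citet{v92} and \citet{f14}. Their proofs show by induction that every significant split is accurate, which is false in our setting. We instead let the recursion make mistakes and count them.

Section \ref{sec:motiv} recalls the procedure and describes the two ways in which it errs. Section \ref{sec:main} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Motivation}\label{sec:motiv}

\subsection{The WBS2.SDLL procedure}

Write $(l,r]=\{l+1,\ldots,r\}$, and let $\bar y_J$ be the mean of a vector $y$ over $J$. On an interval $I=(l,r]$, the CUSUM statistic at $l<b<r$ is
\[
\tilde y(b)=g(b)\,(\bar y_{(l,b]}-\bar y_{(b,r]}),\qquad g(t)=\left\{\frac{(t-l)(r-t)}{r-l}\right\}^{1/2}.
\]
We say that $I$ \emph{contains} a location $t$ if $l<t<r$, and we call $u(t)=\min(t-l,r-t)$ the \emph{depth} of $t$ in $I$.

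WBS2 starts with the domain $(0,T]$. A domain of length $n\ge2$ has $\binom n2$ subintervals with at least two observations. The algorithm draws $\M$ of them independently and uniformly. If $\M\ge\binom n2$ it takes them all, and we call the step \emph{exhaustive}. It finds the drawn interval (the \emph{winner}) and the location $b$ with the largest $|\tilde X(b)|$, and records this value as the \emph{score} of $b$. It then splits the domain at $b$ and continues on both parts. Every location is eventually split.

Let $Y_1\ge\cdots\ge Y_{T-1}$ be the sorted scores. SDLL uses a threshold $\zeta=\tilde C\hat\sigma(2\log T)^{1/2}$ and a constant $\beta\in(0,1)$. If $Y_1<\zeta$, it sets $\hat N=0$. Otherwise $\hat N$ maximises $Y_k/Y_{k+1}$ subject to $\beta\zeta\le Y_{k+1}\le\zeta$. If no such $k$ exists, $\hat N$ is the number of scores that are at least $\beta\zeta$. The estimates are the $\hat N$ splits with the largest scores. In every case,
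\begin{equation}\label{eq:band}
\text{scores above $\zeta$ are kept, and scores below $\beta\zeta$ are discarded.}
\end{equation}

\subsection{Two sources of error}

The following informal examples underlie our lower bounds.

\medskip\noindent{\bf Example 2.1} (a duplicated change-point). On a stretch of length $k\delta$, let the signal step from $2\kappa$ to $-2\kappa$ through a landing of length $\delta$ whose level is close to zero. On a typical long interval the CUSUM curve is almost flat along the landing, and noise displaces its maximiser by about $k^2/\kappa^2$. Now add, just before the landing, the values $-a$ and $+a$ on two segments of length $\delta$. Their sum is zero, so a few random intervals barely notice them as long as $a$ is a small multiple of $k\kappa$. The displacement is unchanged, but it now occurs beside a jump of size about $a$. The piece left behind has a CUSUM of order $ak/\kappa\asymp k^2$, and the jump is reported twice once $k^2$ exceeds the threshold. This is the origin of $\log^{1/4}T$.

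\medskip\noindent{\bf Example 2.2} (a hidden change-point). Let the signal equal $\kappa$ and $-\kappa$ on two adjacent segments of length $\delta$, and zero elsewhere. The drawn end-point nearest to the central jump is about $T/\M$ away from it, so the best CUSUM is of order $\kappa\delta(\M/T)^{1/2}$. This can exceed the noise and still fall below the threshold. WBS2 then splits at the central jump, but with a score that SDLL discards. The jump is now at the edge of its domain, and no later interval can give it a high score.

\section{Error bounds for WBS2.SDLL}\label{sec:main}

\subsection{Assumption and error measures}

Put $\nu=(8\log T)^{1/2}$. Model (\ref{eq:model}) and the following assumption are in force in all theorems and corollaries.

\begin{assumption}\label{ass}
There are constants $4000\le A_-\le A_+$ such that $A_-\nu\le\beta\zeta\le\zeta\le A_+\nu$ with probability at least $1-T^{-2}$.
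\end{assumption}

This holds for large $\tilde C$ if $\hat\sigma/\sigma$ lies in a fixed compact subset of $(0,\infty)$ with that probability. Theorem 3.2 of \citet{f20} also requires a large $\tilde C$. We have not tried to optimise the number 4000.

Call $\eta_i$ \emph{located} if some estimate is within $\tau_i=\nu^2/\kappa_i^2$ of it, and \emph{missed} if no estimate is at distance less than $\delta/2$. Let $N_{\rm loc}$ and $U$ be the numbers of located and missed change-points. Define the number of \emph{spurious} estimates and the total loss by
\[
S=\hat N-N_{\rm loc},\qquad \mathcal L=(\hat N-N_{\rm loc})+(N-N_{\rm loc}).
\]
For small $\rho$ we have $\tau_i<\delta/2$. Each change-point that is neither located nor missed then accounts for a spurious estimate of its own, so
\begin{equation}\label{eq:loss}
|\hat N-N|\le\mathcal L\le2S+U.
\end{equation}

The positive constants $c$, $C$ and $\rho_0$ depend only on $A_+$, and on $\alpha$ or $\theta$ where these appear. The values of $c$ and $C$ may change between occurrences. All bounds are for sufficiently large $T$, and probabilities include the interval draws.

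\subsection{Upper bounds}

\begin{theorem}\label{th:upper}
Let $\rho\le\rho_0$, $f\in\F(\delta,\kappa)$ and $\M\ge1$.
\begin{enumerate}
\item[(i)] We have
\[
\E S\le C\,\frac T\delta\left(\frac{\log\log T}{\log T}\right)^{1/4}.
\]
\item[(ii)] If $\delta\kappa^2\ge\log^5T$, then $\E S\le C\M^2\,T/(\delta\log^{1/4}T)$.
\item[(iii)] With $\alpha=1/10$,
\[
\E U\le C\,\frac T\delta\,\min\left\{\frac{\log(2\M)}{\M},\ \M^2\rho^{\alpha}\right\}+\frac2T.
\]
The same holds for any $\alpha\in(0,1)$ if $\M\ge M_\alpha$, where $M_\alpha$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

The minimum in part (iii) tends to zero whenever $\M/\rho\to\infty$. Together with (\ref{eq:loss}), this gives a guarantee for frequent change-points.

\begin{corollary}\label{cor:freq}
Fix $\theta>0$, and suppose that $\rho\le\rho_0$ and $\M/\rho\to\infty$. Then $\E\mathcal L/N\to0$ uniformly over the signals in $\F(\delta,\kappa)$ with $N\ge\theta T/\delta$.
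\end{corollary}

The corollary allows $N\asymp T/\log T$ with jumps of constant size, and $N\asymp T$ with jumps that are a large multiple of $\log^{1/2}T$. If $\rho\to0$, it allows $\M=1$. Drawing fresh intervals is essential here, since WBS with $M$ intervals returns at most $M$ estimates.

The proof of part (i) does not use the law of the intervals. The bound therefore also holds for binary segmentation, WBS and greedy seeded binary segmentation, with any threshold of at least $A_-\nu$. Parts (ii) and (iii) use the following fact, which dominates the data-dependent intervals of WBS2 by a fixed measure.

\begin{prop}\label{prop:dom}
For every data vector and every interval $I$, the expected number of times that WBS2 draws $I$ is at most $C\M^2/|I|^2$, with $C$ an absolute constant. In particular, the expected running time is $O(\M^2T\log T)$ on every input.
\end{prop}

At the price of a factor $\M$, and in expectation, this removes the balance condition from the running time analysis in Proposition 3.1 of \citet{f20}.

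\subsection{Lower bound: spurious change-points}

Define
\[
K=\min\{(\M\log T)^{1/4},\ \log^{1/3}T\}.
\]

\begin{theorem}\label{th:spur}
Fix $\theta\in(0,1]$. Suppose that $\kappa\le1$, $K^2\rho\to0$ and $T/\delta\ge\theta K$. There is a signal in $\F(\delta,\kappa)$ with $N\ge T/(\theta K\delta)$ for which $P(S\ge cN)\ge c$. If also $\M^2K\rho^{1/10}\to0$, then for this signal
\[
P\{\hat N\ge(1+c)N\}\ge c.
\]
\end{theorem}

When $\M$ is fixed, as it is in practice, the upper and lower bounds meet.

\begin{corollary}\label{cor:sharp}
Let $\M$ be fixed, $\kappa\le1$ and $\delta\kappa^2\ge\log^5T$. Put $r_T=T/(\delta\log^{1/4}T)$, and take suprema over $\F(\delta,\kappa)$.
\begin{enumerate}
\item[(i)] If $\liminf r_T>0$, then $\sup\E|\hat N-N|\asymp\sup\E\mathcal L\asymp r_T$.
\item[(ii)] $\sup P(\hat N\ne N)\to0$ if and only if $r_T\to0$. In that case $\sup P(\mathcal L>0)\to0$.
\item[(iii)] Let $N_T\ge1$. Then $\hat N/N\to1$ in probability, uniformly over the signals with $N\ge N_T$, if and only if $N_T/r_T\to\infty$.
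\end{enumerate}
\end{corollary}

Part (iii) says that proportional recovery depends on how evenly the change-points are spread. It is guaranteed precisely when the average spacing exceeds $\delta$ by a factor $o(\log^{1/4}T)$.

The obstruction does not need many change-points or a large signal. Take $\M=O(\log T)$, as in the theory of \citet{f20}, with $\theta=1$, $\delta=\lfloor T/K\rfloor$ and $\kappa=1/K$. The signal in our proof then has four change-points and is bounded. It satisfies all of Assumption 3.1 of that paper except linear spacing, which it violates by a factor $O(\log^{1/3}T)$, and yet $\hat N>N$ with probability bounded away from zero.

\subsection{Lower bound: missed change-points}

Spurious estimates can in principle be pruned afterwards, but pruning cannot restore a missed change-point.

\begin{theorem}\label{th:miss}
Suppose that $\rho\le\rho_0$ and $\M\delta^2\kappa^2\le T\log T$. There is a signal in $\F(\delta,\kappa)$ with
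\[
N\ge\frac{T\log T}{\M\delta^2\kappa^2}=\frac T\delta\cdot\frac\rho{\M}
\]
for which $P(U\ge cN)\ge c$.
\end{theorem}

Thus the worst-case number of misses decays only polynomially in $\delta\kappa^2$. When $\rho$ is a small constant, detecting every change-point requires $\M$ to be at least of order $T/\delta$.

\begin{corollary}\label{cor:miss}
Let $\rho\le\rho_0$, $\M\to\infty$ and $\M=T^{o(1)}$, and fix $\gamma>0$. Then $\sup_{\F(\delta,\kappa)}P(U>0)$ tends to zero if $\delta\kappa\ge T^{1/2+\gamma}$, and is bounded away from zero if $\delta\kappa\le T^{1/2-\gamma}$.
\end{corollary}

\section{Discussion}\label{sec:disc}

For $\kappa=1$ and $\M\asymp\log T$, the results separate three demands on WBS2.SDLL. Exact recovery needs spacing within a power of $\log T$ of $T$. Missing nothing needs spacing $T^{1/2+o(1)}$. Recovering all but a vanishing fraction of evenly spread change-points needs only a large multiple of $\log T$.

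We use SDLL only through (\ref{eq:band}). The results therefore hold for every rule that cuts the path between $A_-\nu$ and $A_+\nu$, and they do not explain any advantage of the steepest drop over plain thresholding. They do not cover the much smaller default constants of \citet{f20}, or thresholds of larger order than $\log^{1/2}T$. The signals with many change-points in our lower bounds use large jumps to separate copies of Examples 2.1 and 2.2. Finally, the exact rate is established for fixed $\M$. For $\M\asymp\log T$, our bounds place the exponent of the logarithm between $1/4$ and $1/3$.

\appendix
\section{Proofs}

Let $\B$ be the event that $|\sum_{t\in J}\eps_t|\le\nu|J|^{1/2}$ for every interval $J$. A union bound gives $P(\B^c)\le T^{-2}$. The failure of $\B$ or of the event in Assumption \ref{ass} contributes at most $2/T$ to $\E S$ and to $\E U$, so we work on both events.

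A split is \emph{eligible} if its score is at least $A_-\nu$, \emph{high} if its score exceeds $A_+\nu$, and \emph{low} if it is not high. We use the same words for an interval, according to its largest absolute CUSUM, and for a domain, according to its split. By (\ref{eq:band}), all high splits are estimates and all estimates are eligible. Put $w_i=25(A_++2)^2\tau_i$. Then $w_i\le C\rho\delta$, and we take $\rho_0$ small enough that $w_i\le\delta/4$.

\subsection{CUSUM inequalities}

On $I=(l,r]$, let $Q_y(t)=\sum_{l<j\le t}(y_j-\bar y_I)$, so that $\tilde y(t)=Q_y(t)/g(t)$. Direct calculation gives
\[
u/2\le g^2\le u,\qquad g''=-\frac1{4g^3},\qquad |\tilde y(t)|\le\min\{\|y\|_2,\ \|y\|_1/g(t)\}.
\]
On $\B$, every CUSUM of $\eps$ is at most $2\nu$ in absolute value.

\begin{lemma}\label{lem:cusum}
Let $b$ maximise $|\tilde X|$ on $I$, let $Y=|\tilde X(b)|$, and let $X=\phi+\omega$ be any decomposition.
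\begin{enumerate}
\item[(a)] If $l\le p<b<q\le r$ and $\phi$ is constant on $(p,q]$, then
\[
\frac{Y(q-b)}{8\max_{[p,q]}u^{3/2}}\le|\bar\omega_{(p,b]}-\bar\omega_{(p,q]}|.
\]
\item[(b)] Suppose that $Y\ge4000\nu$ and that all absolute CUSUMs of $\omega$ on subintervals of $I$ are at most $6\nu$. Then $\phi$ has a change-point within $u(b)/10$ of $b$.
\item[(c)] On $\B$, if $I$ contains $\eta_i$ at depth $u$, then $\kappa_i\min(u,\delta)\le5(Y+2\nu)u^{1/2}$. In particular, if $I$ is low, then $u\le w_i$ or $u\ge\delta^2/w_i$.
\item[(d)] Let $\bar m=(\bar X_{(l,b]}+\bar X_{(b,r]})/2$. If $\tilde X(b)>0$, then $b$ maximises $\Sigma(t)=\sum_{l<j\le t}(X_j-\bar m)$ over $l\le t\le r$.
\end{enumerate}
\end{lemma}

\pf{Proof} We may assume $\tilde X(b)=Y$. Then $Q_X\le Yg$ at all integers of $[l,r]$, with equality at $b$.

(a) Put $x=b-p$ and $y=q-b$. At $b$, the function $g$ exceeds its chord over $[p,q]$ by at least $xy/(8\max_{[p,q]}u^{3/2})$. Hence $Q_X$ exceeds its own chord by at least $Y$ times this amount. The latter excess equals $x(\bar\omega_{(p,b]}-\bar\omega_{(p,q]})$.

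(b) Otherwise $\phi$ is constant on $(b-x,b+x]$, where $x=\lfloor u(b)/10\rfloor+1\le u(b)$. On this range $u\le20x$, and the right side of (a) is at most $6\nu(2x)^{-1/2}$. This gives $Y\le48\cdot20^{3/2}\nu/\sqrt2<4000\nu$.

(c) With $h=\min(u,\delta)$, we have $\kappa_ih=|2Q_f(\eta_i)-Q_f(\eta_i-h)-Q_f(\eta_i+h)|$. Since $|Q_f|\le(Y+2\nu)g$, this is at most $(2+2\sqrt2)(Y+2\nu)u^{1/2}$. If $I$ is low, it follows that $h^2\le w_iu$.

(d) By concavity, $Q_X(t)\le Q_X(b)+Yg'(b)(t-b)$. Also $\bar X_I+Yg'(b)=\bar m$. \done

\emph{Assign} the maximiser $b$ of an eligible interval to its nearest change-point $\eta_i$, breaking ties arbitrarily. By Lemma \ref{lem:cusum}(b), on $\B$ we have $|b-\eta_i|\le u(b)/10$, so the interval contains $\eta_i$. Call $b$ \emph{inaccurate} if $|b-\eta_i|>\tau_i$.

\begin{lemma}\label{lem:count}
On $\B$, the following hold for any choice of intervals.
\begin{enumerate}
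\item[(a)] For any $L>0$, at most $T/L$ splits have depth at least $L$ in their domains.
\item[(b)] At most $1+\log T$ eligible splits are assigned to each change-point.
\item[(c)] If a domain containing $\eta_i$ is split within $16\tau_i$ of $\eta_i$, whatever the score, then no eligible split of a descendant domain is assigned to $\eta_i$.
\end{enumerate}
\end{lemma}

\pf{Proof} (a) Of any two splits, one is not contained in the domain of the other. The splits in question are therefore at least $L$ from each other and from $0$ and $T$.

(b) Before such a split $b$, the depth of $\eta_i$ in its domain is at least $9|b-\eta_i|$. Afterwards it is at most $|b-\eta_i|$, and if $b=\eta_i$ no later domain contains $\eta_i$.

(c) A descendant containing $\eta_i$ has an end within $16\tau_i$ of it. On this domain, obtain $\phi$ from $f$ by changing the short piece so as to remove the jump at $\eta_i$. Then $\|f-\phi\|_2\le4\nu$. By Lemma \ref{lem:cusum}(b), an eligible split $b$ is within $u(b)/10$ of a change-point other than $\eta_i$. If $b$ were assigned to $\eta_i$, then $u(b)\le16\tau_i+u(b)/10$. Two change-points would then be within $u(b)/5\le4\tau_i<\delta$ of each other, which is impossible. \done

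By part (c), at most one estimate is within $\tau_i$ of $\eta_i$. Hence
\begin{equation}\label{eq:S}
S\le\text{the number of inaccurate eligible splits}.
\end{equation}

We next measure the noise near a change-point. Let $\xi_i^I=\tau_i^{1/2}\max|\bar\eps_J-\bar\eps_{J'}|$. The maximum is over intervals $J,J'\subseteq I$ that are longer than $\tau_i$, have $\eta_i$ as an end-point, and lie in the same segment of $f$. An empty maximum is zero. Put $\xi_i=\xi_i^{(0,T]}\ge\xi_i^I$. For a Brownian motion $W$, time inversion shows that $\tau^{1/2}\sup_{x\ge\tau}|W(x)|/x$ has the law of $\sup_{[0,1]}|W|$. Embedding the partial sums on each side of $\eta_i$ gives
\begin{equation}\label{eq:tail}
P(\xi_i\ge z)\le4e^{-z^2/8}.
\end{equation}

\begin{lemma}\label{lem:acc}
On $\B$, let $b$ be the maximiser of an eligible interval $I$, assigned to $\eta_i$. Suppose that $u(b)\le k\delta$, where $k\ge1$. Then $|b-\eta_i|\le Ck^4\tau_i$. If $b$ is inaccurate, then $\xi_i^I\ge c\nu/k^2$.
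\end{lemma}

\pf{Proof} By symmetry assume $b=\eta_i+x$ with $x\ge1$. Put $u=u(\eta_i)$, $h=\min(u,\delta)$ and $q=\eta_i+\max(h,2x)$. We have $x\le u/9$, so $q\le r$ and the depth is at most $2u$ on $[\eta_i,q]$. The signal is constant on $(\eta_i,q]$ because $\eta_i$ is the change-point nearest to $b$. Also $q-b\ge h/2$ and $u/h\le1.1k$. Lemma \ref{lem:cusum}(c) gives $Y\ge\kappa_ih/(10u^{1/2})$, and Lemma \ref{lem:cusum}(a) then gives
\[
|\bar\eps_{(\eta_i,b]}-\bar\eps_{(\eta_i,q]}|\ge c\kappa_ih^2/u^2\ge c\kappa_i/k^2.
\]
The left side is at most $2\nu x^{-1/2}$. If $x>\tau_i$, it is also at most $\xi_i^I\kappa_i/\nu$. \done

\subsection{The random recursion}

In this subsection the data are fixed, and probabilities refer to the interval draws. In a domain of length $n$, any given location is an end-point of a uniformly drawn interval with probability at most $2/n$.

\pf{Proof of Proposition \ref{prop:dom}} A split has depth at most $j$ in its domain only if a drawn end-point falls among $2j$ particular locations. With probability at least $1/2$, therefore, its depth exceeds $n/(8\M)$. This is also true of an exhaustive step, since then $n\le2\M$. Follow the domains that include a given observation. While their length is in $(2^{j-1},2^j]$, at most $8\M$ such splits can occur. Hence, from any starting domain,
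\begin{equation}\label{eq:chain}
\E\#\{\text{domains including a given observation, of length in }(2^{j-1},2^j]\}\le16\M.
\end{equation}
Each of these domains draws $I$ at most $C\M4^{-j}$ times in expectation. Summing over $2^j\ge|I|$ proves the first claim. Processing $I$ costs $O(|I|)$, and $\sum_I|I|^{-1}=O(T\log T)$, which proves the second. \done

Summing (\ref{eq:chain}) over the observations, and then over $j$, also gives
\begin{equation}\label{eq:nodes}
\E\#\{\text{domains of length at least }L\}\le C\M T/L.
\end{equation}

The next lemma bounds the chance that low splits close in on a change-point.

\begin{lemma}\label{lem:cascade}
Let $\alpha$ and $\M$ be as in Theorem \ref{th:upper}(iii), and let $\B$ hold. Start WBS2 from a domain containing $\eta_i$ at depth $d_0$. Let $F_i$ be the event that every split at distance less than $\delta/2$ from $\eta_i$ is low, and that none of their winners contains $\eta_i$ at depth $\delta^2/w_i$ or more. Then
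\[
P(F_i)\le C(w_i/d_0)^\alpha+C\M^2(w_i/\delta)^\alpha.
\]
\end{lemma}

\pf{Proof} Write $\eta=\eta_i$ and $w=w_i$. If $w<1$, then $F_i$ is impossible, by Lemma \ref{lem:cusum}(c) applied to the split at $\eta$ itself. Assume $w\ge1$. For a constant $R\ge8$, let $\psi(x)=\min\{1,(Rw/x)^\alpha\}$, with $\psi(0)=1$.

\medskip\emph{Step 1: short domains.} Let $V$ have length $n<\delta/2$ and contain $\eta$ at depth $d$. Let $\pi(V)$ be the probability that $V$ and all its descendants containing $\eta$ are low. We prove by induction on $n$ that
\begin{equation}\label{eq:pot}
\pi(V)\le\psi(d).
\end{equation}
This is trivial for $d\le Rw$. Call an interval \emph{good} if it contains $\eta$ at depth greater than $w$. Good intervals are high by Lemma \ref{lem:cusum}(c). For $d\ge2w$, an exhaustive step therefore has $\pi(V)=0$, while a random interval is good with probability
\[
p\ge2(d-w)(n-d-w)/n^2\ge(1-w/d)^2d/n.
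\]

Suppose that the winner is not good, and that its nearest end-point is at distance $z$ from $\eta$. The probability that all later domains containing $\eta$ are low is then at most $\psi(\min(d,z))$. This is trivial if $z\le w$. If $z>w$, the winner lies on one side of $\eta$, the new depth is at least $\min(d,z)$, and the induction hypothesis applies.

For an interval that is not good, define its \emph{excess} as the positive part of the amount by which this continuation probability would exceed $\psi(d)$ if the interval won. Good intervals have excess zero. Let $\Delta$ be the expected excess of one draw. Bounding the winner's excess by the sum of all excesses gives
\begin{equation}\label{eq:rec}
\pi(V)\le(1-p)^{\M}\psi(d)+\M(1-p)^{\M-1}\Delta.
\end{equation}
In particular, (\ref{eq:pot}) follows if $\Delta\le p\psi(d)$. Since $\psi(0)=\psi(1)$, comparison with an integral yields
\begin{equation}\label{eq:excess}
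\Delta\le\frac2n\sum_{|x|<d}\{\psi(|x|)-\psi(d)\}\le\frac{6\alpha}{1-\alpha}\,\frac dn\,\psi(d).
\end{equation}
For $\alpha=1/10$, take $R=8$. Then $6\alpha/(1-\alpha)=2/3<(7/8)^2$, and the induction is complete.

For general $\alpha$, we add a second claim to the induction: $\pi(V)\le\psi(d)/R$ whenever $d\ge2w$ and $n\le Rd$. In that case $p\ge1/(4R)$, so the claim follows from (\ref{eq:rec}) and (\ref{eq:excess}) once $\M$ is large in terms of $\alpha$ and $R$. It remains to prove (\ref{eq:pot}) when $d>Rw$ and $n>Rd$. An interval that is not good is of one of three types.
\begin{itemize}
\item It has $z\le2d/R$. These intervals contribute at most $(2/n)\sum_{|x|\le2d/R}\psi(|x|)\le C_\alpha R^{\alpha-1}(d/n)\psi(d)$ to $\Delta$.
\item It has $z>2d/R$ and lies on the short side of $\eta$. Each value of $z\le d$ then has probability at most $4d/n^2$, so the contribution is at most $C_\alpha R^{-1}(d/n)\psi(d)$.
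\item It has $z>2d/R$ and lies on the long side. Its split is at some distance $x>2d/R$ from $\eta$. If $x\ge d$, the excess is zero. If $x<d$, the new domain has depth $x>2w$ and length $d+x<Rx$. The second claim bounds the continuation probability by $\psi(x)/R\le\psi(d)$, so the excess is again zero.
\end{itemize}
Here $C_\alpha$ does not depend on $R$. Choosing $R$ large, and then $M_\alpha$, gives $\Delta\le p\psi(d)$.

\medskip\emph{Step 2: long domains.} Let $Z$ be the least distance from $\eta$ to an end-point drawn in a domain that contains $\eta$ and has length at least $\delta/2$. Put $Z=\infty$ if there is no such domain. By (\ref{eq:chain}), $P(Z\le x)\le C\M^2x/\delta$ for $x\ge1$.

On $F_i$, suppose that such a domain is split at distance $x<\delta/2$ from $\eta$. The winner either lies on one side of $\eta$ or contains it at depth at most $w$. In both cases $Z\le\max(x,w)$. On $F_i\cap\{Z>w\}$, the recursion therefore reaches a short domain containing $\eta$ at depth at least $\min(d_0,Z,\delta/2)$. By Step 1, and because $\psi=1$ on $[0,w]$,
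\[
P(F_i)\le\E\psi(\min(d_0,Z,\delta/2))\le\psi(d_0)+\psi(\delta/2)+C\M^2\int_w^{\delta/2}|\psi'(x)|\,\frac x\delta\,dx.
\]
The integral is at most $C(w/\delta)^\alpha$. \done

\subsection{Proof of Theorem \ref{th:upper}}

\emph{Part (i).} By (\ref{eq:S}) and Lemmas \ref{lem:count} and \ref{lem:acc}, for any $k\ge1$,
\[
S\le\frac T{k\delta}+(1+\log T)\,\#\{i:\xi_i\ge c\nu/k^2\}.
\]
Let $k$ be a small multiple of $(\log T/\log\log T)^{1/4}$. By (\ref{eq:tail}), each event on the right has probability at most $4\log^{-2}T$. Since $N\le T/\delta$, the claim follows.

\medskip\emph{Part (ii).} Put $K_0=\log^{1/4}T$. By (\ref{eq:nodes}), domains longer than $K_0\delta$ contribute at most $C\M T/(K_0\delta)$ to the expectation in (\ref{eq:S}). By the argument of part (i) with $k=1$, splits with $u(b)\le\delta$ contribute at most $C(T/\delta)T^{-c}\log T$.

For the remaining splits, fix a non-random interval $I$ with $k\delta/2<|I|\le k\delta$, where $k\le2K_0$ is a power of two. Let $p_I$ be the probability that $\B$ holds, $I$ is eligible, and its maximiser $b$ is inaccurate with $u(b)>\delta$. We claim that
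\begin{equation}\label{eq:pI}
p_I\le C\exp\{-c(K_0/k)^4\}+Ck^{9/2}\nu\rho^{1/2}.
\end{equation}

The change-points divide $I$ into pieces. On the event in question, let $b$ be assigned to $\eta_i$ and put $x=|b-\eta_i|$. At $b$, the function $Q_X$ differs from its chord over the piece containing $b$ by at most $2\nu x^{1/2}$. Recall that $g$ is concave, and that $Q_X$ and $g$ vanish at the ends of $I$. It follows that one end of this piece is a change-point $\eta_j$ contained in $I$, with $|j-i|\le1$, such that
\[
|\tilde X(b)|-|\tilde X(\eta_j)|\le2\nu x^{1/2}/g(b)\le Ck^2\nu\rho^{1/2}=:\lambda.
\]
The second inequality uses Lemma \ref{lem:acc} and $u(b)>\delta$. Among the change-points contained in $I$, let $\eta_{i^*}$ have the largest absolute CUSUM. If $j=i^*$, then $\max_{|i-i^*|\le1}\xi_i^I\ge c\nu/k^2$ by Lemma \ref{lem:acc}. Otherwise, two change-points have absolute CUSUMs within $\lambda$ of each other.

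We bound these two events without conditioning on $\B$. The index $i^*$ is a function of the sums of $\eps$ over the pieces. The $\xi_i^I$ are functions of contrasts within the pieces, so they are independent of $i^*$ by Gaussianity. Thus (\ref{eq:tail}) gives the first term of (\ref{eq:pI}). For change-points $t<t'$ contained in $I$, the variables $\tilde X(t)$ and $\tilde X(t')$ have unit variance and correlation
\[
\left\{\frac{(t-l)(r-t')}{(t'-l)(r-t)}\right\}^{1/2}\in[0,(1-1/k)^{1/2}].
\]
Their sum and difference have variance at least $1/k$. Their absolute values are therefore within $\lambda$ with probability at most $C\lambda k^{1/2}$. There are at most $k^2$ pairs, which proves (\ref{eq:pI}).

The sum of $|I|^{-2}$ over the intervals with a given $k$ is at most $CT/(k\delta)$. By Proposition \ref{prop:dom}, applied conditionally on the data, the remaining contribution is at most
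\[
C\M^2\frac T\delta\sum_k\frac1k\left[e^{-c(K_0/k)^4}+k^{9/2}\nu\rho^{1/2}\right]\le C\M^2\frac T{K_0\delta}\left(1+K_0^{9/2}\nu\rho^{1/2}\right).
\]
Finally, $K_0^{9/2}\nu\asymp\log^{13/8}T$ and $\rho^{1/2}\le\log^{-2}T$.

\medskip\emph{Part (iii).} Condition on the data. If $\eta_i$ is missed, then either $F_i$ occurs, or a split at distance less than $\delta/2$ from $\eta_i$ has depth at least $\delta^2/w_i-\delta/2\ge c\delta/\rho$. By Lemma \ref{lem:count}(a), the second case accounts for at most $C\rho T/\delta$ change-points. Lemma \ref{lem:cascade}, with $d_0\ge\delta$, then gives the bound $C(T/\delta)\M^2\rho^\alpha$.

For the other bound, let $m(V)$ count the change-points at depth at least $\delta/2$ in a domain $V$. Follow the domains containing a missed change-point, and charge it to the first one that is split at distance less than $\delta/2$ from it. This domain $V$ is low, the change-point is counted in $m(V)$, and no domain is charged twice.

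Call $V$ \emph{sparse} if $m(V)\delta\le\vartheta|V|$. Maximal sparse domains are disjoint, so sparse domains receive at most $\vartheta T/\delta$ charges. Now let $V$ be non-sparse, so that $|V|\ge\delta$. By symmetry, assume that at least half of the counted change-points lie in its left half. For each such $\eta_i$, every interval with $w_i<\eta_i-l\le\lceil\delta/2\rceil$ and $r>\eta_i+w_i$ is high, by Lemma \ref{lem:cusum}(c). There are at least $(\delta/4)(|V|/4)$ of these, and the families for different $i$ are disjoint. One draw is thus high with probability at least $\vartheta/16$, and $V$ is low with probability at most $e^{-\vartheta\M/16}$. By (\ref{eq:nodes}), the expected number of charges is at most
\[
(T/\delta)\,(\vartheta+C\M e^{-\vartheta\M/16}).
\]
Take $\vartheta=32\log(2\M)/\M$. \done

\subsection{Proofs of the lower bounds}

The following lemma allows us to repeat an example many times in one signal.

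\begin{lemma}\label{lem:blocks}
Partition $(0,T]$ into blocks with lengths in $[n,2n]$. Given a signal $f^0$, obtain $f$ by adding a constant $H$ on every second block. If $H$ is large enough in terms of $T$ and $f^0$, then, conditionally on any noise vector in $\B$, each block is a domain of WBS2 with probability at least an absolute constant $c_0>0$.
\end{lemma}

\pf{Proof} As $H\to\infty$, the largest absolute CUSUM of any interval containing a block boundary tends to infinity, uniformly on $\B$. A maximiser $b$ that is not a boundary has a bounded CUSUM, by Lemma \ref{lem:cusum}(a) with $p=b-1$, $q=b+1$ and $\omega=f^0+\eps$. For large $H$, therefore, the split is at a boundary whenever some drawn interval contains one.

Fix a block $B$. Call a domain $V\supseteq B$ \emph{clean} if each neighbouring block of $B$ is inside $V$ or disjoint from it. Let a clean $V$ contain $m$ boundaries. If $m=0$, then $V=B$. If $m\ge1$, then $V$ includes two whole blocks and $|V|\ge mn/2$. One draw then avoids all boundaries with probability at most $2/3$. It lies inside $B$ or inside a neighbour with probability at most $3(2n/|V|)^2\le48/m^2$.

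Let $p_1$ be the probability of a split at a boundary, and $p_2$ that of a split inside $B$ or a neighbour. Then $p_1\ge1/3$ and $p_2\le48\M(2/3)^{\M-1}/m^2\le192p_1/m^2$. An exhaustive step has $p_1=1$ and $p_2=0$. All splits not counted in $p_2$ preserve cleanness and do not increase $m$, and boundary splits decrease $m$. Put $\Pi_m=\prod_{j=1}^m(1+192/j^2)^{-1}$. By induction on $|V|$, the recursion reaches $B$ with probability at least
\[
p_1\Pi_{m-1}+(1-p_1-p_2)\Pi_m\ge\Pi_m.
\]
The domain $(0,T]$ is clean, so we may take $c_0=\Pi_\infty>0$. \done

In both proofs below we use $J=\lfloor T/n\rfloor$ blocks, separated as in Lemma \ref{lem:blocks} with $H$ large. The constant $H$ does not affect CUSUMs within a block, so we ignore it there. We write $\eta$ for the midpoint of a block, rounded down. We also use the fact that if $0\le D\le J$ and $\E D\ge cJ$, then $P(D\ge cJ/2)\ge c/2$.

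\pf{Proof of Theorem \ref{th:spur}} Set
\[
k=\lfloor\theta K\rfloor,\quad n=k\delta,\quad M_*=\min(\M,k),\quad a=c_1\kappa kM_*^{-1/2},\quad\mu=130\kappa/k,
\]
where $c_1=10^{-5}$. Then $k\to\infty$, $k^2\rho\to0$ and $k^4/M_*\ge c\log T$. For large $T$ we have $a\ge\kappa\ge2\mu$. On each block, let
\[
f^0_t=\begin{cases}
2\kappa,&t\le\eta-2\delta,\\
2\kappa-a,&\eta-2\delta<t\le\eta-\delta,\\
2\kappa+a,&\eta-\delta<t\le\eta,\\
-2\mu,&\eta<t\le\eta+\delta,\\
-2\kappa,&t>\eta+\delta.
\end{cases}
\]
The resulting signal is in $\F(\delta,\kappa)$, and $N=5J-1\ge T/(\theta K\delta)$. On a block, write $f^0=s+z$, where $s_t=2\kappa$ for $t\le\eta$ and $s_t=-2\kappa$ afterwards. Then $\|z\|_1\le4a\delta$ and $\|z\|_2\le3a\delta^{1/2}$. Suppose that $\B$ holds and that the block is a domain.

\medskip\emph{Step 1: the draws.} Let $\mathcal D$ be the event that some drawn interval contains $\eta$ at depth at least $n/4$. If $\M<k/1600$, require also that no end-point is within $n/(400\M)$ of $\eta$. The first requirement holds with probability at least $1/9$, and the second fails with probability at most $6/400$. Hence $P(\mathcal D)\ge1/11$.

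On $\mathcal D$, every drawn interval has $|\tilde z|\le160c_1\kappa n^{1/2}$. For $\M\ge k/1600$, this follows from the bound on $\|z\|_2$. Otherwise, an interval meeting the support of $z$ contains $\eta$ at depth $u>n/(400\M)\ge4\delta$. Outside $[\eta-2\delta,\eta+\delta]$, the function $|\tilde z|$ increases towards that range. Inside it, $g^2\ge u/4$. Thus $|\tilde z|\le2\|z\|_1u^{-1/2}$, which gives the bound. Since $\nu=o(\kappa n^{1/2})$, on all drawn intervals
\begin{equation}\label{eq:pert}
|\tilde X-\tilde s|\le\kappa n^{1/2}/100.
\end{equation}

\emph{Step 2: the winner.} The CUSUM $\tilde s$ is zero on intervals not containing $\eta$. On the others it is non-negative, is at most $4\kappa g$, and has maximum $\tilde s(\eta)=4\kappa g(\eta)$. Some drawn interval has $\tilde s(\eta)\ge\kappa(2n)^{1/2}$. By (\ref{eq:pert}), the winner $(l,r]$ and its split $b$ satisfy
\[
\tilde s(b)\ge\kappa n^{1/2},\qquad\tilde s(b)\ge0.98\,\tilde s(\eta).
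\]
Hence the split is high, $\tilde X(b)>0$, and both $b$ and $\eta$ have depth at least $n/16$. If $b\ge\eta$, then $\{\tilde s(b)/\tilde s(\eta)\}^2\le(\eta-l)/(b-l)$, so $(b-\eta)/(b-l)\le0.04$. The case $b<\eta$ is symmetric. The contribution of $s$ to the quantity $\bar m$ of Lemma \ref{lem:cusum}(d) is therefore at most $0.08\kappa$ in absolute value. That of $z+\eps$ is at most $16\|z\|_1/n+4\nu n^{-1/2}$. Thus $|\bar m|\le\kappa/2$.

We improve this using $\Sigma(b)\ge\Sigma(\eta)$. Suppose that $b=\eta-x$ with $x>0$. The sum of $z$ over $(b,\eta]$ is non-negative, so $\kappa x\le\nu x^{1/2}$ and $x\le\delta$. That sum then equals $ax$, so $ax\le\nu x^{1/2}$ and $ax\le\nu^2/a\le\kappa\delta$. Suppose instead that $b=\eta+x$ with $x\ge2\delta$. Then $\kappa x/2\le\nu x^{1/2}$, which is impossible for small $\rho$.

In all remaining cases, the sums of $f^0$ over $(l,b]$ and $(b,r]$ are within $8\kappa\delta$ of $2\kappa(b-l)$ and $-2\kappa(r-b)$ respectively. As $k\rho\to0$,
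\[
|\bar m|\le128\kappa/k+4\nu n^{-1/2}\le\mu.
\]
Consequently $f^0_t-\bar m\in[-3\mu,-\mu]$ on $(\eta,\eta+\delta]$, and $f_t^0-\bar m\le-\mu$ afterwards. In particular, $b-\eta\le\nu^2/\mu^2<\delta/4$.

\medskip\emph{Step 3: the displacement.} Let $v=\lceil R/\mu^2\rceil$, where $R\ge1$ is a constant chosen below. Then $v\le2R/\mu^2$ and $2v\le\delta$. For $x\ge0$, put $W(x)=\sum_{\eta<t\le\eta+x}\eps_t$ and $W(-x)=-\sum_{\eta-x<t\le\eta}\eps_t$. Define
\[
\mathcal G=\Big\{\max_{x\ge0}\{W(-x)-\kappa x\}\le v^{1/2},\quad\max_{0\le x\le v}W(x)\le v^{1/2},\quad W(2v)\ge11(Rv)^{1/2}\Big\}.
\]
The first condition has probability at least $1-\exp(-2\kappa v^{1/2})\ge1-e^{-2}$, and is independent of the other two. By Brownian embedding and scaling, $P(\mathcal G)$ is thus bounded below by a positive constant depending only on $R$. On $\mathcal G$, every $t\le\eta+v$ has $\Sigma(t)-\Sigma(\eta)\le v^{1/2}$, whereas
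\[
\Sigma(\eta+2v)-\Sigma(\eta)\ge11(Rv)^{1/2}-6\mu v>v^{1/2}.
\]
Hence $v<b-\eta<\delta/4$. Write $\eta=\eta_i$. Since $\kappa_i\ge a$,
\begin{equation}\label{eq:left}
\kappa_i^2(b-\eta)\ge a^2v\ge cRk^4/M_*\ge cR\log T,
\end{equation}
with $c$ not depending on $R$. For large $R$, the estimate $b$ is inaccurate.

Condition first on the noise, and then apply Lemma \ref{lem:blocks} and Step 1. Each block yields such an estimate with probability at least $c_0\{P(\mathcal G)-2T^{-2}\}/11$. This proves $P(S\ge cN)\ge c$.

\medskip\emph{Step 4: the duplicate.} Assume now that $\M^2K\rho^{1/10}\to0$. Apply Lemma \ref{lem:cascade} to the left child of the block, in which $\eta$ has depth $d_0=b-\eta$. By (\ref{eq:left}), $w_i/d_0\le C/R$. We may therefore choose $R$ so that $F_i$ has conditional probability at most $1/2$. No interval in the block has depth $\delta^2/w_i\ge c\delta/\rho>2n$. Outside $F_i$ there is thus a second high split at distance less than $\delta/2$ from $\eta$.

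Let $D$ count the blocks whose midpoint has two estimates at distance less than $\delta/2$. We have shown that $\E D\ge cJ$, and clearly $\hat N\ge N+D-U$. By Theorem \ref{th:upper}(iii), $\E U=o(J)$. The second claim follows by Markov's inequality. \done

\pf{Proof of Theorem \ref{th:miss}} Set $\ell=\lceil(\kappa\delta)^2/(10\nu)^2\rceil=\lceil\delta/(800\rho)\rceil$ and $n=40\M\ell$. For small $\rho_0$, we have $\ell\ge8\delta$ and $n\le\M\delta/(10\rho)\le T$. On each block, let $f^0=\kappa$ on $(\eta-\delta,\eta]$, $f^0=-\kappa$ on $(\eta,\eta+\delta]$, and $f^0=0$ elsewhere. Then $N=4J-1\ge T\rho/(\M\delta)$.

Suppose that $\B$ holds and that a block is a domain. Its step is not exhaustive, because $n>2\M$. One draw has an end-point within $\ell$ of $\eta$ with probability $q\le0.15/\M$. It contains $\eta$ at a depth in $(\ell,2\ell]$ with probability $p\ge1/(160\M)$. The probability that no draw is of the first kind and some draw is of the second is
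\[
(1-q)^{\M}-(1-q-p)^{\M}\ge0.85\,(1-e^{-1/160}).
\]

On this event, each drawn interval either avoids the support of $f^0$ or contains all of $[\eta-\delta,\eta+\delta]$ at depth at least $\ell/2$. In the latter case $Q_f(t)=\kappa(\delta-|t-\eta|)_+$. Thus $0\le\tilde f\le2\kappa\delta\ell^{-1/2}\le20\nu$ on every drawn interval, and $\tilde f(\eta)\ge\kappa\delta(2\ell)^{-1/2}\ge5\nu$ on at least one. The score of the split $b$ therefore lies in $[3\nu,22\nu]$. It follows that $b$ is not eligible, that $\tilde X(b)>0$, and that $|b-\eta|<\delta$.

In Lemma \ref{lem:cusum}(d) we have $|\bar m|\le2\kappa\delta/\ell+\nu(2/\ell)^{1/2}\le\kappa/2$. The inequality $\Sigma(b)\ge\Sigma(\eta)$ gives $\kappa|b-\eta|/2\le\nu|b-\eta|^{1/2}$. The jump at $\eta=\eta_i$ is $2\kappa$, so $|b-\eta|\le16\tau_i$. By Lemma \ref{lem:count}(c), no later eligible split is assigned to $\eta$, and $\eta$ is missed. Lemma \ref{lem:blocks} now shows that each of the $J$ midpoints is missed with probability at least $c$, which proves the theorem. \done

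\pf{Proof of Corollary \ref{cor:sharp}} Here $K\asymp\log^{1/4}T$ and $\rho^{1/10}\le\log^{-2/5}T$. Theorem \ref{th:upper}(ii), (iii) and (\ref{eq:loss}) give $\sup\E\mathcal L=O(r_T)$. This proves the upper bound and both sufficiency claims. The two conditions on $\rho$ in Theorem \ref{th:spur} hold. If $r_T$ is bounded away from zero along a subsequence, that theorem with a small $\theta$ gives the lower bound in (i) and necessity in (ii). If $N_T=O(r_T)$ along a subsequence, then $r_T$ is bounded away from zero there, and a small enough $\theta$ also ensures $N\ge N_T$. This gives necessity in (iii). \done

\pf{Proof of Corollary \ref{cor:miss}} If $\delta\kappa\ge T^{1/2+\gamma}$, then $\rho\le(\delta/T)T^{-2\gamma}\log T$. Theorem \ref{th:upper}(iii) gives $\E U\le T^{1-\alpha-2\gamma\alpha+o(1)}+2/T$, which tends to zero for $\alpha$ close to one. The other claim follows from Theorem \ref{th:miss}. \done

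\end{document}
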